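# Gerrymandering with Few Moves: A Single-Exponential Algorithm for Minor-Free Graphs, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In Dey's Minimum Gerrymandering problem, the voters are the vertices of a graph that is already divided into connected districts. A briber may move $b$ voters to other districts to make her favorite alternative win a plurality election. We determine how the complexity of this problem depends on $b$.

If the graph is planar, or excludes any fixed minor, the problem with $n$ voters and $m$ alternatives can be solved in deterministic time $2^{O(mb)}n^{O(1)}$. The number of districts is unrestricted, and districts may have population bounds. Each voter may have her own price, provided that it does not depend on her destination.

We also prove three lower bounds, each with only two alternatives. Under the Exponential Time Hypothesis, time $2^{o(b)}n^{O(1)}$ is impossible on planar graphs. The problem is W[1]-hard on every subgraph-closed class in which all clique minors can be produced efficiently, for example on graphs of maximum degree three. With prices that depend on the destination, it is W[1]-hard even on trees.

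## 1 Introduction

The result of a district-based election depends on the map as well as on the votes. Most computational work on gerrymandering asks how hard it is to draw a favorable map from nothing. Dey [1] asked a different question. A map is already in force, and a briber pays to move voters between its districts, which must stay connected. He proved this problem NP-complete under several restrictions, and read that as evidence that district-based elections resist the attack. He also gave an $(nk)^{O(b)}$-time algorithm for $k$ districts and $b$ moves, and asked for the parameterized complexity with respect to $b$.

### 1.1 Motivation

Geographic maps are planar, elections have few serious contenders, and a discreet briber moves few voters. This is the setting in which a claim of resistance matters most, and NP-completeness does not settle it.

The difficulty is that connectivity is not local. One move can cut off a large piece of a district, which a second move, arbitrarily far away, reattaches. The usual ways to decompose a planar graph do not respect this. Deleting a layer of edges breaks districts apart, and contracting a layer fuses different districts.

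### 1.2 Contribution

Our main result is a $2^{O(mb)}n^{O(1)}$-time algorithm for every class of graphs that excludes a minor (Theorem 4). It finds a cheapest successful plan under voter-dependent prices and population bounds. The table shows the limits of this result. All three lower bounds use two alternatives and no population bounds.

| Graphs | Prices | Complexity in the budget |
|---|---|---|
| Excluding a fixed minor | depend on the voter | $2^{O(mb)}n^{O(1)}$ (Theorem 4) |
| Planar | unit | no $2^{o(b)}n^{O(1)}$ under ETH (Theorem 1) |
| Subgraph-closed, efficiently containing all minors | unit | W[1]-hard (Theorem 2) |
| Trees | depend on voter and destination | W[1]-hard (Theorem 3) |

So with a fixed number $m\ge2$ of alternatives, and assuming ETH, single-exponential dependence on $b$ is optimal on planar graphs. The square-root speedup familiar from many planar problems does not occur.

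The algorithm comes from a general theorem about sparse ordered structures (Theorem 5). For a fixed quantifier rank, the subsets of size $q$ have only $2^{O(q)}$ first-order types, and a cheapest representative of each type can be found in single-exponential time. We then show that the connectivity of a new plan can be expressed with quantifier rank 8, however many voters move.

### 1.3 Related Work

Gerrymandering on graphs without an initial plan was studied in [2, 3]. Its parameterized complexity is treated in [4, 5], and the planar case in [6]. Eiben et al. [7] give a square-root algorithm for a geometric model. None of these papers bounds the change to an existing plan.

The closest work is by Mählmann et al. [8], building on [9]. They prove that first-order logic with connectivity inside a prescribed edge set has fixed-parameter model checking on minor-free graphs. Fixed-parameter tractability of the unit-price problem, for fixed $m$, can be derived from their theorem. That route uses general model checking, whose running-time bound is non-elementary in $b$. We follow them in expressing connectivity through a depth-first forest, and we use their ordering theorem for non-planar graphs. Our planar algorithm does not depend on that theorem. Nöllenburg et al. [10] use twin-width for a related planar switching problem, also through general model checking.

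Several ingredients of Theorem 5 are known. Greedy merging is due to Guillemot and Marx [11], and counting by repeated halving to Klazar [12]. Local types are due to Gajarský et al. [13], after [14]. Bonnet et al. [15] used dynamic programming over connected sets of parts to get single-exponential algorithms for particular problems. What we add is a single-exponential bound for all types of a fixed rank at once. A lower bound of the same kind as Theorem 1 is known for planar Steiner Tree [16].

## 2 Preliminaries and Problem Definitions

### 2.1 Voting Setting

Let $[k]=\{1,\dots,k\}$. There are $n$ voters, who are the vertices of a graph $G$. Each votes for one of $m$ alternatives. A *plan* is a partition $(P_i)_{i\in[k]}$ of the voters into nonempty *districts*, each inducing a connected subgraph.

The *score* of an alternative in a district is the number of votes it receives there. As in [1], every alternative of highest score is a winner of the district and gets a seat. An alternative *wins the election* if it has strictly more seats than every other alternative. When a plan $(P_i)$ is replaced by a plan $(Q_i)$, a voter is *moved* if the index of her district changes.

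With two alternatives $c$ and $y$, the *margin* of a district is the score of $c$ minus the score of $y$. Then

$$c\text{ wins the election}\iff \sum_{i}\operatorname{sign}(\text{margin of district }i)\ge1. \tag{1}$$

### 2.2 Problem Definition

The first two problems are from [1]. In all three, the input includes $G$, the votes, a plan $(P_i)$ and an alternative $c$.

**Problem Definition 1 (Gerrymandering Bribery).** Given a price $\pi(v,i)$ for moving voter $v$ to district $i$ and a budget $B$, decide whether some plan in which $c$ wins can be reached at total price at most $B$.

**Problem Definition 2 (Minimum Gerrymandering).** Given $b$, decide whether some plan in which $c$ wins can be reached by moving at most $b$ voters.

**Problem Definition 3 (Voter-Priced Gerrymandering).** We are given $b$, a nonnegative rational price $p(v)$ for moving each voter, and lower and upper bounds on the size of each district. A plan is *successful* if it respects the bounds and $c$ wins. Among the successful plans that move at most $b$ voters, find one of minimum total price, or report that none exists.

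The third problem contains the second. The initial plan need not respect the population bounds. Running times omit factors polynomial in the bit length of the input numbers.

By the sparsification lemma [17], ETH gives a $\delta>0$ such that 3-SAT with $N$ variables and $M$ clauses cannot be solved in time $O(2^{\delta(N+M)})$.

## 3 Results: Algorithmic Hardness

We begin with planar graphs. In the reduction, long thin districts store the state of the clauses. A chain of forced moves that crosses all of them selects a partial assignment.

**Theorem 1.** Unless ETH fails, Minimum Gerrymandering cannot be solved in time $2^{o(b)}n^{O(1)}$, even on planar graphs with two alternatives.

*Proof.* Take a 3-CNF formula with $N$ variables and $M$ clauses, and a constant $g\ge2$. Split the variables into $g$ groups of size at most $\lceil N/g\rceil$. A *row* is an assignment to one group. Number the rows $1,\dots,R$, group by group. Put $t=2M$ and $b=g(t+1)$.

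The graph has *anchors* $a_{\alpha,j}$ for $0\le\alpha\le R$ and $j\in[t]$, further anchors $s_1,\dots,s_g,z$, and *switches* $x_{\alpha,j}$ for $\alpha\in[R]$ and $j\in[t+1]$. The switch $x_{\alpha,j}$ is adjacent to:

- $a_{\alpha-1,j}$ and $a_{\alpha,j}$ if $j\le t$, and $z$ if $j=t+1$;
- $a_{\alpha-1,j-1}$ and $a_{\alpha,j-1}$ if $j\ge2$, and $s_\gamma$ if $j=1$, where $\gamma$ is the group of row $\alpha$.

Draw $a_{\alpha,j}$ at $(2j,2\alpha)$ and $x_{\alpha,j}$ at $(2j-1,2\alpha-1)$, with the $s_\gamma$ on the left and $z$ on the right. This drawing is planar.

For $j\le t$, district $D_j$ is the path formed by all $a_{\alpha,j}$ and $x_{\alpha,j}$. District $D_{t+1}$ consists of $z$ and all $x_{\alpha,t+1}$. Each $s_\gamma$ has its own district $S_\gamma$. We add $g-2$ more anchors adjacent to $z$, each with its own district. Every anchor gets at least $b+2$ pendant leaves in its district.

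The switches vote as follows. Each $x_{\alpha,1}$ votes for $c$, and each $x_{\alpha,2i}$ votes for $y$. The switch $x_{\alpha,2i+1}$ votes for $c$ exactly if row $\alpha$ satisfies clause $i$. Using extra leaves, we give each $S_\gamma$ margin $0$, each $D_{2i}$ margin $-1$, and each of the other $M+g-1$ districts a margin below $-b$. These last districts stay with $y$ after any $b$ moves. By (1), $c$ wins exactly if all the districts $S_\gamma$ and $D_{2i}$ get positive margins.

To *shift* row $\alpha$ of group $\gamma$ means to move $x_{\alpha,1}$ to $S_\gamma$, and $x_{\alpha,j}$ to $D_{j-1}$ for every $j\ge2$. This takes $t+1$ moves and keeps all districts connected. It raises the margin of $S_\gamma$ by 1. It raises the margin of $D_{2i}$ by 2 if the row satisfies clause $i$, and otherwise leaves that margin unchanged.

Suppose that the formula is satisfiable. Shifting the $g$ rows of a satisfying assignment makes $c$ win with $b$ moves.

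Conversely, suppose that $c$ wins after at most $b$ moves. No anchor is moved, because at least two of its leaves would stay behind and be isolated. Hence no leaf is moved, and a switch can only join the district of an adjacent anchor. Each $S_\gamma$ must therefore receive some $x_{\alpha,1}$ of group $\gamma$.

If $x_{\alpha,j}$ leaves $D_j$, where $j\le t$, then only $x_{\alpha,j+1}$ can reconnect $a_{\alpha-1,j}$ to $a_{\alpha,j}$. So the whole row $\alpha$ is shifted. One row from each group uses up the budget, and nothing else moves. Since every $D_{2i}$ has positive margin, these rows satisfy every clause.

The instance has $2^{N/g}\operatorname{poly}(N+M)$ voters. Given an algorithm with running time $2^{o(b)}n^{a}$, choose $g>2a/\delta$. It then solves 3-SAT in time $2^{(\delta/2+o(1))(N+M)}$, contradicting ETH. ∎

The next two reductions share a counting step. Let $X$ be a graph, let $s\ge4$, and put $\beta=\binom s2$. An *incidence* is a pair $(v,e)$ where $v$ is an end of the edge $e$. The *gain* of a set $\Lambda$ of incidences is the number of edges having both incidences in $\Lambda$, minus the number of vertices occurring in $\Lambda$.

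**Lemma 1.** $X$ has a clique of size $s$ if and only if some set of at most $2\beta$ incidences has gain at least $\beta-s$.

*Proof.* The incidences inside a clique form such a set. Conversely, at most $\beta$ edges have both incidences in $\Lambda$. If these edges span $x$ vertices, the gain is at most $\min\{\beta,\binom x2\}-x$. This reaches $\beta-s$ only for $x=s$, and then all $\beta$ edges are present. ∎

A class of graphs *efficiently contains all minors* if a polynomial-time algorithm, given $t$ in unary, outputs a graph of the class together with a $K_t$-minor model in it. A similar hypothesis is used in [8]. Graphs of maximum degree three satisfy it, as do 1-planar graphs.

**Theorem 2.** Let $\mathcal C$ be a subgraph-closed class that efficiently contains all minors. Then Minimum Gerrymandering on $\mathcal C$ is W[1]-hard parameterized by $b$, even with two alternatives.

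*Proof.* We reduce from Clique. Let $(X,s)$ be an instance with $s\ge4$ and $|E(X)|\ge\beta$, and put $b=2\beta$. Build a graph $J$ of maximum degree three from the following parts:

- a tree for every vertex and every edge of $X$, each containing a pendant path of $b+3$ vertices;
- for every incidence $(v,e)$, a *link*, which is a path with $4b$ inner vertices joining the trees of $v$ and $e$ away from their pendant paths;
- $|E(X)|+1-(\beta-s)$ separate *filler* paths, each with $b+1$ vertices.

A minor of maximum degree three is also a topological minor. So we can compute in polynomial time a subdivision $G\in\mathcal C$ of $J$.

On each link of $G$, choose a *window* of $4b$ consecutive inner vertices. Cutting the middle edge of every window leaves one component $A_v$ for each vertex, one component $B_e$ for each edge, and the fillers. These components are the districts. If some $A_v$ or $B_e$ has odd size, delete the last vertex of its pendant path.

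Votes alternate along each window, with $c$ on the $A_v$ side of the middle edge and $y$ on the $B_e$ side. Choose the remaining votes so that each $A_v$ has margin $0$, each $B_e$ has margin $-2$, and the fillers vote for $c$. The sum in (1) is then $1-(\beta-s)$.

Consider a plan with at most $b$ moves. Every district has more than $b$ voters, so it keeps one of them. A moved voter therefore reaches an unmoved voter of her new district by a path of at most $b$ edges, and this path crosses a middle edge. So only window vertices move, and the ends of each window stay. By connectivity, each window is split into a prefix in $A_v$ and a suffix in $B_e$.

Because the votes alternate, the window transfers either 0 or 1 unit of margin from $A_v$ to $B_e$. A transfer of 1 needs at least one move, and one move suffices. Let $\Lambda$ be the set of incidences that transfer 1. The sign of $A_v$ drops by one exactly if $v$ occurs in $\Lambda$. The sign of $B_e$ rises by one exactly if both incidences of $e$ lie in $\Lambda$.

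Thus $c$ wins exactly if $\Lambda$ has gain at least $\beta-s$. The sets $\Lambda$ that can be achieved are those of size at most $2\beta$, so Lemma 1 completes the proof. ∎

**Theorem 3.** Gerrymandering Bribery with positive integer prices is W[1]-hard parameterized by $B$, even on trees with two alternatives.

*Proof.* Take $(X,s)$ as above and put $B=4\beta$. We use the following districts:

- $A_v$, a star whose center votes for $c$ and whose one leaf votes for $y$;
- $B_e$, a star whose center votes for $c$ and whose three leaves vote for $y$, two of them named $\ell_{v,e}$ for the ends $v$ of $e$;
- for each incidence, a district $T_{v,e}$ with a single voter $t_{v,e}$, who votes for $y$ and is adjacent to the center of $A_v$;
- $3|E(X)|+1-(\beta-s)$ fillers, each a single voter for $c$.

Join all centers and fillers along a path, which makes the graph a tree. Moving $\ell_{v,e}$ to $T_{v,e}$ has price 1, and so does moving $t_{v,e}$ to $A_v$. Every other move has price $B+1$.

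District $T_{v,e}$ must stay nonempty and connected, and $\ell_{v,e}$ is not adjacent to $t_{v,e}$. So the two cheap moves of an incidence are made together or not at all. Together they cost 2 and transfer one unit of margin from $A_v$ to $B_e$, while $T_{v,e}$ stays with $y$. The initial margins of $A_v$ and $B_e$ are $0$ and $-2$, and the sum in (1) is $1-(\beta-s)$. Lemma 1 applies as before. ∎

## 4 Results: Algorithms

**Theorem 4.** For every fixed $h$, Voter-Priced Gerrymandering on $K_h$-minor-free graphs can be solved in deterministic time $2^{O(mb)}n^{O(1)}$. The constant in $O(mb)$ depends only on $h$, and the exponent of $n$ is an absolute constant.

We first put the voters in a suitable order. We then prove the general theorem on representatives, and finally apply it to plans.

### 4.1 Sparse Orders

Let $H$ be a graph with linearly ordered vertices, and let $\Pi$ be a partition of its vertices into $N$ intervals, numbered in order. The *quotient* is the simple graph on $[N]$ in which $i$ and $j$ are adjacent if an edge of $H$ joins the $i$-th and $j$-th intervals. We call $H$ *$\kappa$-sparse* if every quotient on $N$ vertices has at most $\kappa N$ edges. Subgraphs and quotients of a $\kappa$-sparse graph are $\kappa$-sparse.

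**Lemma 2.** For every $h$ there is a $\kappa$ with the following property. Given a connected $K_h$-minor-free graph $G$ and a rooted spanning tree $T$, one can compute a preorder of $T$ in which $G$ is $\kappa$-sparse. The running time is polynomial, with an exponent independent of $h$. For planar graphs, $\kappa=24$ suffices.

*Proof for planar graphs.* Walk around $T$ in a plane embedding, and order the vertices by their first visits. The edges outside $T$ form non-crossing chords between positions of the walk.

Let $I_1<\dots<I_N$ be a partition into intervals. Cut the walk just before the first visit and just after the last visit to each interval. This gives at most $2N$ stretches.

Each stretch visits at most two intervals. To see this, let $I_j$ be the latest interval discovered when the stretch starts, and suppose that the stretch visits $I_{i'}$ and $I_i$ with $i'<i<j$. When the walk is at $u\in I_{i'}$, every vertex of $I_i$ has been discovered, and none is an ancestor of $u$. So $I_i$ is never visited again. Its last visit then lies in the stretch, before the visit to $u$, which contradicts the choice of cuts.

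Join two stretches if they are consecutive or are linked by a chord. The resulting graph is outerplanar, so it has at most $4N$ edges. Counting also each stretch paired with itself, we get at most $6N$ pairs. Each accounts for at most four pairs of intervals.

*Proof in general.* We use four known results. An *$s$-division* of a matrix cuts its rows and its columns into $s$ intervals each.

1. [8, Theorem 5.2] For a graph $G$ with Hadwiger number $h(G)$ and a rooted spanning forest with ancestor relation $\preceq$, one can compute in time $f(h(G))\,n^{O(1)}$ a linear order $<$ such that $(G,\preceq,<)$ has twin-width bounded by a function of $h(G)$.
2. [14] A fixed first-order interpretation preserves boundedness of twin-width.
3. [18] Ordered graphs of bounded twin-width have bounded grid rank. That is, for some $t$, every $t$-division of the ordered adjacency matrix has a cell with at most $t$ distinct rows and at most $t$ distinct columns.
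4. [19] For every $s$ there is a $c_s$ such that every $N\times N$ zero-one matrix with more than $c_sN$ ones has an $s$-division with a one in every cell.

Apply the first result to $T$, and take the preorder that visits siblings in the order $<$. This preorder is first-order definable from $\preceq$ and $<$. By the second and third results, we obtain a constant $t$ for $G$ in this preorder.

Put $s=ht^3$, and suppose that some quotient has more than $c_sN$ edges. By the fourth result, the adjacency matrix of $G$ has an $s$-division with a one in every cell. Choose one such entry in each cell, and group the cells into a $t$-division.

Some large cell splits into at most $t^2$ constant submatrices. It contains $(ht^2)^2$ chosen entries, so one of these submatrices contains at least $h^2t^2$ of them. A row or column of the large cell contains at most $ht^2$ chosen entries. Hence the submatrix has at least $h$ rows and $h$ columns, and it consists of ones. This gives a $K_{h,h}$ subgraph and hence a $K_h$ minor, a contradiction. ∎

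### 4.2 Representative Selections

An *ordered structure* has a finite universe $U$, a linear order, and unary and binary relations from a fixed signature. It is $\kappa$-sparse if the graph formed by its binary relations, other than the order, is $\kappa$-sparse.

Two tuples are *$\rho$-equivalent* if they satisfy the same first-order formulas of quantifier rank at most $\rho$. The Ehrenfeucht–Fraïssé game tests this in time $|U|^{O(\rho)}$ times a polynomial in the length of the tuples. For a fixed signature and a fixed rank, there are only finitely many theories.

A *selection* is a set of elements, each carrying a binary string called its *tag*. Its *size* is the number of elements plus the total length of the tags. Every pair of an element and a tag has a price, possibly infinite, and the price of a selection is the sum of these prices. We list the elements of a selection in increasing order. Two selections are *$\rho$-equivalent* if their tag sequences are equal and their tuples are $\rho$-equivalent.

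**Theorem 5.** Fix a signature, $\kappa$ and $\rho$. Given a $\kappa$-sparse ordered structure, prices and an integer $q$, one can compute in time $2^{O(q)}|U|^{O(\rho+1)}$ a list of selections with the following property. For every selection of size at most $q$, the list contains a $\rho$-equivalent selection of no larger price. The exponent of $|U|$ does not depend on $\kappa$.

We prove this through four lemmas. An *ordered matching* is an ordered structure whose only binary relation, besides the order, is a matching. We call its unary relations *colors*. A *cut* is a gap between two consecutive elements.

**Lemma 3.** It suffices to prove Theorem 5 for ordered matchings.

*Proof.* Replace each edge $uv$ of the structure by two matched elements $(u,v)$ and $(v,u)$. The *block* of $u$ consists of $u$ followed by its elements $(u,v)$, in increasing order of $v$. Order the blocks like $U$. Colors mark the original elements and record their unary relations and loops, and the relations that hold on each pair $(u,v)$.

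Each original binary relation is now definable with quantifier rank 3. So $(\rho+3)$-equivalence of original elements in the matching implies $\rho$-equivalence in the original structure.

The matching is $(2\kappa+1)$-sparse. Take a partition into $N$ intervals, and add the cuts at both ends of every block that is cut internally. This cannot decrease the number of quotient edges. The cuts between blocks alone define at most $2N$ intervals, whose quotient has at most $2\kappa N$ edges.

Now insert the fewer than $N$ internal cuts one at a time. Each splits an interval inside a block. The partners of the elements of that interval are increasing and lie outside the block. So at most one interval is adjacent to both halves, and the quotient gains at most one edge. ∎

From now on, $\mathbb M$ is a $\kappa$-sparse ordered matching, where $\kappa\ge1$ is an integer. Put $d=8\kappa$ and $\Delta=d^{2^\rho+1}$. An interval partition is *tame* if its quotient has maximum degree at most $d$. In such a quotient, a ball of radius $2^\rho$ has at most $\Delta$ vertices.

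**Lemma 4.**

(a) Let $p$ cuts of $\mathbb M$ be protected. Starting from singletons, one can remove unprotected cuts one at a time, keeping the partition tame, until at most $2p+1$ intervals remain.

(b) There are $2^{O(N)}$ $\kappa$-sparse ordered graphs on $[N]$.

*Proof.* (a) The partition into singletons is tame. If $N\ge2p+2$ intervals remain, then at least $N/2$ cuts are unprotected. For each cut, add the degrees of the two intervals beside it. These numbers sum to at most $4\kappa N$, so some unprotected cut has a number at most $8\kappa$. Removing it creates an interval of degree at most $d$ and increases no other degree.

(b) Pair up consecutive vertices. The quotient is $\kappa$-sparse and has $\lceil N/2\rceil$ vertices. The graph is determined by this quotient, four bits for each quotient edge, and one bit for each pair. Iterating gives a description with $O(N)$ bits. ∎

Next we adapt the local types of [13]. Let $(\mathbb M,\Pi)$ and $(\mathbb M',\Pi')$ be ordered matchings with interval partitions that have the same quotient. Write $\mathbb M^\Pi$ for $\mathbb M$ with an added predicate for each interval. The *index* of an element is the number of its interval. The *distance* between elements or tuples is the least distance between their indices in the quotient.

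For tuples $\bar a$ in $\mathbb M$ and $\bar a'$ in $\mathbb M'$, define:

- $\bar a\approx_0\bar a'$ if they satisfy the same atomic formulas in $\mathbb M^\Pi$ and $\mathbb M'^{\Pi'}$. In particular, their indices agree.
- $\bar a\approx_j\bar a'$, for $j\ge1$, if $\bar a\approx_0\bar a'$ and the following holds. For every $u$ within distance $2^{j-1}$ of $\bar a$, there is a $u'$ with $\bar au\approx_{j-1}\bar a'u'$, and likewise with the two sides exchanged.

By induction, $\approx_j$ implies $\approx_{j-1}$. Both relations are preserved when the two tuples are permuted in the same way.

**Lemma 5.**

(a) If $\bar a\approx_j\bar a'$ and $\bar e\approx_j\bar e'$, and the distance between $\bar a$ and $\bar e$ exceeds $2^j$, then $\bar a\bar e\approx_j\bar a'\bar e'$.

(b) Suppose that every element of either structure is $\approx_j$-related to an element of the other. Then $\bar a\approx_j\bar a'$ implies that $\bar a$ and $\bar a'$ are $j$-equivalent in $\mathbb M^\Pi$ and $\mathbb M'^{\Pi'}$.

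(c) Let $J$ be a set of indices containing all those within distance $2^j$ of $\bar a$. If $\bar a$ and $\bar a'$ are $j$-equivalent in the substructures of $\mathbb M^\Pi$ and $\mathbb M'^{\Pi'}$ formed by the intervals in $J$, then $\bar a\approx_j\bar a'$.

*Proof.* Each part is an induction on $j$.

(a) Elements at distance greater than 1 are distinct, unmatched, and ordered by their indices. This gives $\bar a\bar e\approx_0\bar a'\bar e'$. For $j\ge1$, let $u$ be within distance $2^{j-1}$ of, say, $\bar a$. Choose $u'$ with $\bar au\approx_{j-1}\bar a'u'$. The distance between $\bar au$ and $\bar e$ exceeds $2^{j-1}$, so the induction hypothesis applies.

(b) The case $j=0$ is the definition. For $j\ge1$, let $u$ be the first move in the Ehrenfeucht–Fraïssé game. If $u$ is within distance $2^{j-1}$ of $\bar a$, the definition supplies a reply $u'$. Otherwise choose any $u'$ with $u\approx_{j-1}u'$ and use (a). In both cases $\bar au\approx_{j-1}\bar a'u'$.

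(c) The case $j=0$ is again the definition. For $j\ge1$, an element $u$ within distance $2^{j-1}$ of $\bar a$ lies in the substructure, so it has a reply $u'$ there. All indices within distance $2^{j-1}$ of $\bar au$ lie in $J$, so the induction hypothesis applies. ∎

For a tame partition $\Pi$ of $\mathbb M$, call two selections *$\Pi$-equivalent* if they are $\rho$-equivalent in $\mathbb M^\Pi$. By parts (b) and (c) of Lemma 5, this holds exactly if their tags agree and their tuples are related by $\approx_\rho$. Call a nonempty selection *$\Pi$-connected* if joining its elements at distance at most $2^\rho$ gives a connected graph.

The next lemma is the source of the single-exponential bound.

**Lemma 6.** Let $\Pi$ be tame. The $\Pi$-connected selections of size at most $q$ that meet a given interval fall into $2^{O(q)}$ classes under $\Pi$-equivalence.

*Proof.* The intervals met by such a selection can be traversed from the given interval in $2q$ steps, each of distance at most $2^\rho$. So there are at most $\Delta^{2q}$ possible sets of intervals. There are also $2^{O(q)}$ possible tag sequences. Fix both.

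Let $W$ be the union of the intervals within distance $2^\rho$ of the fixed set. It consists of at most $\Delta q$ intervals of $\Pi$.

For a selection with tuple $\bar a$, apply Lemma 4(a) to the induced matching $\mathbb M[W]$. Protect the cuts of $\Pi$, and the cuts on both sides of each $a_i$ and of its partner, if it has one. We obtain a tame partition $\Pi_{\bar a}$ of $W$ with $O(q)$ intervals. The *code* of $\bar a$ consists of:

1. the quotient of $\Pi_{\bar a}$;
2. which of its cuts belong to $\Pi$, and which of its intervals are the singletons $\{a_i\}$;
3. for each interval $Z$ of $\Pi_{\bar a}$, the rank-$(\rho+1)$ theory of the substructure formed by the intervals within distance $2^\rho$ of $Z$ in this quotient. In that substructure, the at most $\Delta$ intervals are marked, in order, by predicates $1,2,\dots$.

Each theory in item 3 has a signature of constant size, so it takes constantly many values. By Lemma 4(b), there are $2^{O(q)}$ codes.

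Suppose that $\bar a$ and $\bar a'$ have the same code. Compare $(\mathbb M[W],\Pi_{\bar a})$ with $(\mathbb M[W],\Pi_{\bar a'})$, which have the same quotient. By item 3, each element on either side has a $\rho$-equivalent element in the corresponding local substructure on the other side. By Lemma 5(c), these two elements are related by $\approx_\rho$. Lemma 5(b), applied to the empty tuples, shows that the two partitioned structures satisfy the same sentences of rank $\rho$.

Each $a_i$ is alone in its interval. Its partner, if it has one, is alone in the only adjacent interval. So every atomic relation between $a_i$ and a variable can be written without quantifiers using interval predicates, in the same way for $\bar a$ and $\bar a'$. The code also determines the colors of the $a_i$, the relations among them, and how the intervals of $\Pi$ are composed.

Therefore $\bar a$ and $\bar a'$ are $\rho$-equivalent in the substructure of $\mathbb M^\Pi$ on $W$. Lemma 5(c), now applied to $\Pi$, shows that the two selections are $\Pi$-equivalent. ∎

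*Proof of Theorem 5.* Lemma 4(a) with $p=0$ gives a sequence of tame partitions from the singletons to a single interval. For each partition $\Pi$ in this sequence, we compute a list $L(\Pi)$. It contains one cheapest member of every $\Pi$-equivalence class of $\Pi$-connected selections of size at most $q$.

For the partition into singletons, a connected selection consists of one element or two matched elements. We list all of these.

Suppose that $\Pi^-$ arises from $\Pi$ by merging intervals $Y$ and $Z$. Call an interval of $\Pi$ *near* if it is within distance $2^\rho$ of $Y$ or $Z$. There are at most $2\Delta$ near intervals. The *candidates* are:

- the members of $L(\Pi)$;
- the unions of at most $2\Delta$ disjoint members of $L(\Pi)$, each of which meets a near interval.

By Lemma 6, there are $2^{O(q)}|U|$ candidates. Among those that are $\Pi^-$-connected and have size at most $q$, we keep a cheapest one in each $\Pi^-$-equivalence class. Pairwise equivalence tests do this within the claimed time.

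To prove correctness, let $\sigma$ be a $\Pi^-$-connected selection of size at most $q$. Split it into its maximal $\Pi$-connected parts $\sigma_1,\dots,\sigma_s$. If $s\ge2$, each part is within distance $2^\rho$ of another part in $\Pi^-$, but not in $\Pi$. A path witnessing this uses the merged interval, so each part meets a near interval. Different parts meet different intervals, so $s\le2\Delta$.

Replace each part by its representative in $L(\Pi)$. The representative meets the same intervals, so the new parts are disjoint and are still at distance greater than $2^\rho$ from one another. Their union $\sigma'$ is a candidate, and it costs no more than $\sigma$.

By repeated use of Lemma 5(a), the two concatenated tuples are related by $\approx_\rho$. In particular, their elements interleave in the same order. So $\sigma'$ is $\Pi$-equivalent to $\sigma$, and hence also $\Pi^-$-equivalent. It has the same size as $\sigma$ and is $\Pi^-$-connected. This proves that $L(\Pi^-)$ is correct.

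When one interval remains, every nonempty selection is connected, and the equivalence is ordinary $\rho$-equivalence. We output the last list together with the empty selection. ∎

### 4.3 Proof of Theorem 4

We may assume $b\ge1$ and $h\ge3$.

**The structure.** Add edges between the components of $G$ to make it connected, without creating a new cycle. This preserves planarity and $K_h$-minor-freeness. The added edges are used only to build the following tree.

Choose a rooted spanning tree of the graph of adjacent districts. Enter each district $P_i$ from its parent district by one edge, and call the end of that edge $r_i$. In the first district, choose $r_i$ arbitrarily. Take a depth-first search tree of $G[P_i]$ rooted at $r_i$. These trees form a forest $F$, and together with the entering edges they form a rooted spanning tree $T$. Every edge inside a district joins an ancestor and a descendant in $F$.

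Order the voters by Lemma 2. Our structure consists of this order, the edges of $G$, a predicate for the roots $r_i$, and a relation linking each voter to her last descendant in $T$. The pairs in the last relation do not cross, so they add at most $2N$ edges to a quotient on $N$ vertices. The structure is therefore $(\kappa+2)$-sparse.

Ancestry in $T$ is definable with quantifier rank 1. Let $x\preceq x'$ mean that $x$ is an ancestor of $x'$ in $F$, allowing equality. This holds exactly if $x$ is an ancestor of $x'$ in $T$ and the path between them contains no root $r_i$ other than possibly $x$. So $\preceq$ is definable with rank 2.

**Plans as selections.** Let $Q$ be a successful plan that moves a set $S$ of at most $b$ voters. Let $K=\{i:Q_i\ne P_i\}$, so $|K|\le2b$. The selection $\sigma$ of $Q$ consists of:

- the voters of $S$ and their parents in $F$;
- for every $i\in K$, the root $r_i$ and one arbitrary voter of $Q_i$.

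It has at most $6b$ elements. The tag of an element says whether she is moved and, if so, how she votes. For $i\in K$, the tag of $r_i$ also carries a *record*. The record gives the vector $\delta_i\in\mathbb Z^m$ of score changes, the old and new sets of district winners, and a bit saying whether $P_i$ violates its population bounds. Since $\sum_i\|\delta_i\|_1\le2b$, the selection has size at most some $q=O(mb)$.

We call a tag *valid* for $v$ if it is well formed and any vote it states is the vote of $v$. If it carries a record, we also require the following:

- $v$ is a root $r_i$, and the stated old winners and bit are correct for $P_i$;
- adding the stated vector to the scores of $P_i$ gives nonnegative scores that respect the bounds of district $i$ and have the stated new winners.

An invalid tag has infinite price. A valid tag has price $p(v)$ if it says "moved", and price 0 otherwise. Thus $\sigma$ has the same price as $Q$.

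**Claim.** Let $\sigma'$ have finite price and be 8-equivalent to $\sigma$. Then some successful plan moves exactly the voters tagged "moved" in $\sigma'$, changes only the districts with records in $\sigma'$, and changes their scores as recorded.

*Proof.* Let $f$ be the order-preserving bijection from $\sigma$ to $\sigma'$. For $i\in K$, the element $f(r_i)$ is a root $r_{i'}$. A voter $v$ lies in $P_i$ exactly if $r_i\preceq v$. So an element $v$ of $\sigma$ lies in $P_i$ exactly if $f(v)\in P_{i'}$. Define

$$Q'_{i'}=\bigl(P_{i'}\setminus f(S)\bigr)\cup f(Q_i\cap S)\qquad(i\in K),$$

and leave the other districts unchanged. This is a partition of the voters that moves exactly $f(S)$.

Corresponding moved voters vote alike, so the scores of district $i'$ change by $\delta_i$. The records agree and are valid, so every alternative has the same number of seats in $Q'$ as in $Q$. The changed districts respect their bounds.

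Every district that violated its bounds has a record in $\sigma$. The selection $\sigma'$ has equally many records of such districts, so it covers all of them too. Hence the unchanged districts also respect their bounds.

It remains to prove connectivity. Fix $i\in K$, and put $O=P_i\cap S$ and $I=Q_i\cap S$. The *cells* of $Q_i$ are the components of $F[P_i\setminus O]$ and the singletons of $I$. Two cells are adjacent if an edge of $G$ joins them. Two voters of $Q_i$ are *close* if their cells are at distance at most 2 in this graph of cells. The *landmarks* are the elements of $\sigma$ in $Q_i$, and there is at least one.

A cell without a landmark is a component of $F[P_i\setminus O]$ containing no parent of a moved voter. It is therefore closed under taking descendants in $F$. Since edges inside $P_i$ join ancestors to descendants, no two such cells are adjacent. As $G[Q_i]$ is connected, it follows that:

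1. every voter of $Q_i$ is close to a landmark;
2. the landmarks form a connected graph under closeness.

Conversely, these two conditions imply connectivity for any choice of landmarks.

We express both conditions with the elements of $\sigma$ as free variables. Membership in $P_i\setminus O$ has rank 2, and membership in $I$ has rank 0. Two voters $x,x'\in P_i\setminus O$ lie in the same cell exactly if

$$\exists z\ \Bigl(z\preceq x\ \wedge\ z\preceq x'\ \wedge\bigwedge_{o\in O}\neg\bigl(z\preceq o\wedge(o\preceq x\vee o\preceq x')\bigr)\Bigr).$$

So lying in the same cell has rank 3. Closeness needs four more variables, for the ends of at most two edges, and has rank 7. Condition 1 therefore has rank 8. Condition 2 is a Boolean combination of closeness statements about the free variables, so it has rank 7.

The same formulas hold for $\sigma'$, where they state conditions 1 and 2 for $Q'_{i'}$. Hence $Q'_{i'}$ is nonempty and connected. ∎

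**The algorithm.** Apply Theorem 5 with $\rho=8$ and the above $q=O(mb)$. Consider each listed selection that has finite price and tags a set $S'$ of at most $b$ voters as moved, all of them in districts with records.

Remove $S'$ from the plan, and try to distribute it among the districts with records so that each is connected and has its recorded scores. To do this, process these districts in turn, and maintain the subsets of $S'$ that can have been used so far. This takes time $3^bn^{O(1)}$. If a distribution exists, test whether the resulting plan is successful. The answer is the same for all distributions, because they give the same scores.

Output the cheapest successful plan found. Every plan considered moves at most $b$ voters, and it costs no more than its selection.

If $Q$ is an optimal plan, the list contains a selection that is 8-equivalent to the selection of $Q$ and is no more expensive. By the Claim, this selection yields a successful plan. So the output is optimal. The total running time is $2^{O(mb)}n^{O(1)}$. ∎

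Theorems 2 and 4 together give the following classification.

**Corollary 1.** Fix $m\ge2$ and a subgraph-closed class $\mathcal C$. If $\mathcal C$ excludes a minor, Minimum Gerrymandering on $\mathcal C$ is solvable in time $2^{O(b)}n^{O(1)}$. If $\mathcal C$ efficiently contains all minors, it is W[1]-hard parameterized by $b$.

Classes with unbounded clique minors that cannot be produced efficiently fall under neither case.

Two variants follow from the same proof. First, the goal enters only through the seat totals. The same running time therefore suffices to decide whether $b$ moves can unseat the current winner, which measures the robustness of a plan in the sense of [1].

Second, a vertex may be a precinct with at most $w$ votes for each alternative. Writing its scores and the vectors $\delta_i$ in binary gives $q=O(mb\log(w+1))$. Moving at most $b$ precincts can then be optimized in time $(w+1)^{O(mb)}n^{O(1)}$.

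## 5 Conclusion

With a fixed number of alternatives, a cheapest bribery of at most $b$ voters on a minor-free map can be found in time single-exponential in $b$. In particular, $O(\log n)$ moves can be optimized in polynomial time. Under ETH, this dependence on $b$ cannot be improved to $2^{o(b)}$ on planar maps. Hardness in the budget returns when large clique minors are efficiently available, or when prices depend on destinations.

The constant in our exponent counts logical theories and is enormous, so an algorithm with a small base would be valuable. Theorem 1 also leaves room for a trade-off between the two factors of the running time. We do not know whether the planar problem with fixed $m$ can be solved in time $(1+\varepsilon)^b\,n^{f(\varepsilon)}$ for every $\varepsilon>0$.
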